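# Multi-scale Learning Curves without the Replica Limit: Two Moments of a Determinant

Claude

*Autonomous unpublished manuscript*

## Abstract

Pezeshki, Mitra, Bengio and Lajoie (2021) explained epoch-wise double descent through closed-form learning curves for a linear model with fast and slow features. Their derivation applies the replica method to two approximations: training time becomes a ridge penalty, and each group of features treats the error of the other as independent noise. We give a short, self-contained proof of their formulas, with label noise and weight decay, after correcting one misprinted index. Two elementary averages, of a random determinant and of its inverse square root, determine the free energy by Markov's inequality. The learning curves then follow by differentiating convex functions. The proof uses no replica limit, leave-one-out argument, Gaussian comparison or random matrix theorem. It also shows that the second approximation is inexact, and that changing one scalar equation removes it.

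## 1 Introduction

The test error of a neural network can fall, rise and fall again during a single training run (Nakkiran et al., 2019). This *epoch-wise double descent* already appears in linear models whose features are learned at different speeds (Heckel and Yilmaz, 2020; Stephenson and Lee, 2021).

Pezeshki et al. (2021), cited below as [P], made the mechanism quantitative. Their main results describe the overlap $R$ between student and teacher and the squared norm $Q$ of the student. For general inputs they give exact trace formulas. For inputs with two scales they give scalar closed forms, which they present as approximate.

The trace formulas are linear algebra, and the difficulty lies in the closed forms. These are derived with a replica-symmetric ansatz and a continuation to zero replicas. Rigorous results on ridge regression offer another route (Richards et al., 2021; Bach, 2024), but they rest on limit theorems for resolvents of random matrices. In this work we prove the formulas directly. In particular,

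- We state what the closed forms compute and prove almost sure convergence to them, on the whole parameter range where the model behind them exists. (Section 2.2)
- We replace the replica calculation by two moment bounds. One uses the Cauchy–Binet formula and the other uses the chi-square density. (Section 2.3)
- The same proof treats jointly trained features, which lets us bound the error made by decoupling them. (Section 3.1)
- We deduce that double descent occurs once the two scales are far enough apart. (Section 3.2)

Complete proofs are in Appendix B, where Sections B.2–B.4 prove the main theorem.

## 2 Analytical Results

**Notation.** A label such as (P12) refers to an equation in the December 2021 version of [P]. When there are two blocks, $j$ denotes the block other than $i$. The letter $C$ denotes constants independent of the dimension.

### 2.1 A Teacher-Student Setup

**Teacher:** The matrix $Z\in\mathbb R^{n\times d}$ has independent $\mathcal N(0,1/d)$ entries. The labels are $y=ZW+\epsilon$, where $W\sim\mathcal N(0,I_d)$, $\epsilon\sim\mathcal N(0,\sigma_\epsilon^2I_n)$, and $Z,W,\epsilon$ are independent.

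**Student:** The student sees $X=ZF$ for a fixed invertible matrix $F$, and predicts $X\hat W$.

**Learning paradigm:** Gradient descent starts at $\hat W_0=0$ and runs with step size $\eta>0$ on

$$\mathcal L_T(\hat W)=\tfrac12\|y-X\hat W\|^2+\tfrac\lambda2\|\hat W\|^2,\qquad \lambda\ge0.$$

Its iterates are $\hat W_t$. For the closed forms, (P20)–(P22) replace $\hat W_t$ by the *ridge student*

$$\bar W_t=\Big(X^TX+\big(\lambda+\tfrac1{\eta t}\big)I\Big)^{-1}X^Ty,\qquad t>0.\tag{1}$$

This replacement has an exact meaning, observed by Neu and Rosasco (2018) and checked in Appendix B.1. If $\eta\|X^TX+\lambda I\|\le2$, then $\bar W_t$ is the average of the iterates over a geometric stopping time with mean $t$.

**Macroscopic variables:** For any student $\hat W$, set

$$R=\tfrac1dW^TF\hat W,\qquad Q=\tfrac1d\|F\hat W\|^2.$$

The generalization error is $\mathcal L_G=\frac1{2d}\|W-F\hat W\|^2$. Since $\|W\|^2/d\to1$ almost surely, $\mathcal L_G=\frac12(1+Q-2R)+o(1)$.

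### 2.2 Main Results

**General matrix $F$.** Diagonalize $X^TX=V\Lambda V^T$, and put

$$\Psi=\eta\sum_{l=0}^{t-1}\big[(1-\eta\lambda)I-\eta\Lambda\big]^l,\qquad D=\Psi\Lambda,\qquad A=FVDV^TF^{-1},\qquad B=FV\Psi\Lambda^{1/2}.$$

**Theorem 1.** *For all $n$ and $d$, the iterate $\hat W_t$ satisfies*

$$\mathbb E[R\mid Z]=\tfrac1d\operatorname{Tr}D,\qquad \mathbb E[Q\mid Z]=\tfrac1d\operatorname{Tr}(A^TA)+\tfrac{\sigma_\epsilon^2}{d}\operatorname{Tr}(B^TB).$$

*Remark:* For $\lambda=0$ we have $D=I-(I-\eta\Lambda)^t$. The theorem is thus (P9)–(P10), together with their extension in Appendix B.2 of [P], where the average over $W$ and $\epsilon$ is implicit.

**Special case: Bipartite matrix $F$.**

**Assumption 1.** The matrix $F$ has $p_1$ singular values equal to $\sigma_1$ and $p_2=d-p_1$ equal to $\sigma_2$, with $\kappa=\sigma_1/\sigma_2\ge1$. As $d\to\infty$, we have $n/d\to\alpha\in(0,\infty)$ and $p_i/d\to\pi_i\in(0,1)$. All other parameters are fixed.

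Define

$$\gamma_i=\frac1{\sigma_i^2}\Big(\lambda+\frac1{\eta t}\Big),\qquad \alpha_i=\frac{\alpha}{\pi_i},\qquad\tilde\lambda_i=\frac{\gamma_i}{\pi_i}.$$

Let $F=U\Sigma O^T$ be a singular value decomposition. Replace $(Z,W)$ by $(ZU,U^TW)$, which has the same law, and describe the student by $u=U^TF\hat W$. Split $Z=(Z_1,Z_2)$, $W=(W_1,W_2)$ and $u=(u_1,u_2)$ according to the singular values. Then $R=R_1+R_2$ and $Q=Q_1+Q_2$, where

$$R_i=W_i^Tu_i/d,\qquad Q_i=\|u_i\|^2/d.$$

We consider two models.

- The **coupled model** is the ridge student (1). Here $u$ minimizes $\|y-Zu\|^2+\gamma_1\|u_1\|^2+\gamma_2\|u_2\|^2$.
- The **decoupled model** is the one evaluated in Appendix B.3 of [P]. Here $u_i$ minimizes $\|Z_iW_i+\epsilon_i-Z_iu_i\|^2+\gamma_i\|u_i\|^2$, with independent noise $\epsilon_i\sim\mathcal N(0,\nu_iI_n)$. The variances must be *self-consistent*, meaning that $\nu_i=\sigma_\epsilon^2+\lim\|u_j-W_j\|^2/d$.

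Given numbers $a_1,a_2$, the closed forms are

$$R_i=\frac{\alpha}{a_i},\qquad Q_i=\frac{b_1b_2c_j+b_ic_i}{1-b_1b_2},\tag{2}$$

where

$$b_i=\frac{\alpha_i}{a_i^2-\alpha_i},\qquad c_i=1+\sigma_\epsilon^2-2R_j-\alpha\,\frac{2-a_i}{a_i}.\tag{3}$$

**Theorem 2 (Main theorem).** *Let Assumption 1 hold, with $t>0$ and $\lambda,\sigma_\epsilon\ge0$.*

*(a) Let*

$$a_i=1+\frac{2\tilde\lambda_i}{(1-\alpha_i-\tilde\lambda_i)+\sqrt{(1-\alpha_i-\tilde\lambda_i)^2+4\tilde\lambda_i}}.\tag{4}$$

*The decoupled model has self-consistent variances if and only if $b_1b_2<1$, which always holds when $\alpha\ge1$. The variances are then unique, and $R_i,Q_i$ converge almost surely to the values (2).*

*(b) In the coupled model, for every $\alpha>0$, the variables $R_i,Q_i$ converge almost surely to the values (2), where now $(a_1,a_2)$ is the unique solution with $a_i>\alpha_i$ of*

$$\Big(1-\frac1{a_1}-\frac1{a_2}\Big)(a_i-\alpha_i)=\tilde\lambda_i,\qquad i=1,2.\tag{5}$$

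*Remark:* Part (a) is (P11)–(P15), including noise and weight decay. Equation (P14) prints $R_i$ where (3) has $R_j$; Appendix A explains why this is a misprint. The number (4) solves $(1-1/a_i)(a_i-\alpha_i)=\tilde\lambda_i$. So the entire effect of decoupling is to drop the term $1/a_j$ from (5).

### 2.3 Sketch of derivations

**One determinant.** Let $S=Z^TZ$, let $\Gamma$ be diagonal with entry $\gamma_i$ on block $i$, and put $\Delta=\det(S+\Gamma)$. The ridge student is $u=(S+\Gamma)^{-1}Z^Ty$. After averaging over $W$ and $\epsilon$, both $R_i$ and $Q_i$ are expressed by the first two derivatives of $\frac1d\log\Delta$ in the penalties.

**Two moments.** Define

$$\Phi(s)=\sum_i\pi_i\log(\gamma_i+s)+s-\alpha-\alpha\log\frac s\alpha,\qquad f=\min_{s>0}\Phi(s).\tag{6}$$

With $\alpha$ and $\pi_i$ taken at their finite-$d$ values, we show that

$$\mathbb E\,\Delta\le C\sqrt d\,e^{df},\qquad \mathbb E\,\Delta^{-1/2}\le C\sqrt d\,e^{-df/2}.\tag{7}$$

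By Markov's inequality, the first bound keeps $\Delta$ from being too large and the second keeps it from being too small. Hence $\frac1d\log\Delta\to f$.

*Remark:* Up to a constant, $\Delta^{-1/2}$ is the partition function of the student with all labels set to zero. In replica language, (7) uses only the replica numbers $-2$ and $1$. They lie on opposite sides of zero and give the same free energy, so no continuation to zero is needed.

**Two derivatives.** Each function we differentiate is convex or concave in a penalty. Its convergence therefore implies convergence of its derivative. This gives the limits of $R_i$ and $Q_i$. Part (a) applies the result with one block, and part (b) applies it with two.

## 3 Consequences

### 3.1 Match between approximate and exact dynamics

In both models, put $r_i=R_i/\pi_i\in(0,1)$, using the limiting value of $R_i$. Appendix B.4 shows that the limiting error satisfies

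$$2\mathcal L_G+\sigma_\epsilon^2=M(r_1,r_2):=\frac{\sigma_\epsilon^2+\pi_1(1-r_1)^2+\pi_2(1-r_2)^2}{1-(\pi_1r_1^2+\pi_2r_2^2)/\alpha}.\tag{8}$$

The two models differ only in how $(r_1,r_2)$ depends on time.

**Corollary 3.** *The decoupled limit of $R_i$ is strictly larger than the coupled one. If $\alpha\ge2$, the two limiting generalization errors differ by at most $\dfrac{1+\sigma_\epsilon^2}{4(\alpha-1)}$, uniformly in $t$, $\lambda$ and $\kappa$.*

For example, take $\alpha=\gamma_1=\gamma_2=1$ and $\pi_1=\pi_2=\frac12$. The coupled limit is $R=(3-\sqrt5)/2\approx0.382$, while (4) gives $R=(5-\sqrt{17})/2\approx0.438$.

Neither formula is an exact limit for an individual iterate. For $\lambda=0$ and $t=1$, Theorem 1 gives $\mathbb ER\to\sum_i\pi_i\alpha/\gamma_i$. Both parts of Theorem 2 give the smaller values $R_i=\pi_is/(s+\gamma_i)$ for some $s<\alpha$. The qualification "approximate" in [P] therefore cannot be removed.

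### 3.2 The phase diagram

Formula (8) decreases in $r_i$ near $r_i=0$ and increases near $r_i=1$. For large $\kappa$, training first moves $(r_1,r_2)$ from $(0,0)$ almost to $(1,0)$, which produces a descent and an ascent. Then $r_2$ leaves zero, which produces the second descent.

**Corollary 4.** *Suppose $\lambda=0$ and $\alpha>\pi_1$. For every $\sigma_\epsilon\ge0$ and all sufficiently large $\kappa$, there are times $0<t_0<t_1<t_2<t_3$ at which the limiting error of the coupled model satisfies*

$$\mathcal L_G(t_0)>\mathcal L_G(t_1),\qquad \mathcal L_G(t_1)<\mathcal L_G(t_2),\qquad\mathcal L_G(t_2)>\mathcal L_G(t_3).$$

## 4 Related Work and Discussion

The model, Theorem 1, the formulas in Theorem 2(a) and the explanation behind Corollary 4 are due to [P], who build on the one-block calculation of Bös (1998). Heckel and Yilmaz (2020) and Stephenson and Lee (2021) give related explanations.

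The closest rigorous work is Richards et al. (2021). The limiting error in Theorem 2(b) is a case of their strong and weak features model, so that value is not new. Their proof builds on the weighted resolvent limits of Ledoit and Péché (2011). The derivations of Dobriban and Wager (2018) and Bach (2024) also start from random matrix limit theorems.

Written out in full, that route needs a leave-one-out identity, rank-one perturbation bounds, concentration of the resolvent trace, and a passage to the limit in an approximate fixed-point equation. All of these appear even in the short proof of Yaskov (2015), which treats the isotropic spectral law. Hachem et al. (2006) instead use Gaussian integration by parts and the Poincaré–Nash inequality. In our proof the two bounds (7) replace these steps. They identify the limit and give almost sure convergence together, and unequal penalties cost no extra work.

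**Limitations.** Our negative moment uses Gaussian inputs, as assumed in [P], whereas leave-one-out methods cover more distributions. Theorem 2 concerns the ridge student and its decoupled version, which are the objects of the replica calculation in [P]. For learning curves without the ridge replacement, see Bodin and Macris (2022) and the results on spectral filters of Cheng (2026).

## References

- E. Agliari, F. Alemanno, A. Barra and A. Fachechi (2018). A novel derivation of the Marchenko-Pastur law through analog bipartite spin-glasses. arXiv:1811.08298.
- A. Ali, J. Z. Kolter and R. J. Tibshirani (2019). A continuous-time view of early stopping for least squares. arXiv:1810.10082.
- F. Bach (2024). High-dimensional analysis of double descent for linear regression with random projections. arXiv:2303.01372.
- G. Ben Arous, P. Bourgade and B. McKenna (2021). Exponential growth of random determinants beyond invariance. arXiv:2105.05000.
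- A. Bodin and N. Macris (2022). Gradient flow in the Gaussian covariate model: exact solution of learning curves and multiple descent structures. arXiv:2212.06757.
- S. Bös (1998). Statistical mechanics approach to early stopping and weight decay. *Physical Review E* 58.
- Y. Chen, A. J. Goldsmith and Y. C. Eldar (2013). Backing off from infinity: performance bounds via concentration of spectral measure for random MIMO channels. arXiv:1312.2574.
- C. Cheng (2026). Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254.
- E. Dobriban and S. Wager (2018). High-dimensional asymptotics of prediction: ridge regression and classification. *Annals of Statistics* 46.
- S. F. Edwards and R. C. Jones (1976). The eigenvalue spectrum of a large symmetric random matrix. *Journal of Physics A* 9.
- W. Hachem, O. Khorunzhiy, P. Loubaton, J. Najim and L. Pastur (2006). A new approach for capacity analysis of large dimensional multi-antenna channels. arXiv:cs/0612076.
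- R. Heckel and F. F. Yilmaz (2020). Early stopping in deep networks: double descent and how to eliminate it. arXiv:2007.10099.
- O. Ledoit and S. Péché (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probability Theory and Related Fields* 151.
- G. Livan, M. Novaes and P. Vivo (2017). *Introduction to Random Matrices: Theory and Practice*. arXiv:1712.07903.
- P. Nakkiran, G. Kaplun, Y. Bansal, T. Yang, B. Barak and I. Sutskever (2019). Deep double descent: where bigger models and more data hurt. arXiv:1912.02292.
- G. Neu and L. Rosasco (2018). Iterate averaging as regularization for stochastic gradient descent. arXiv:1802.08009.
- [P] M. Pezeshki, A. Mitra, Y. Bengio and G. Lajoie (2021). Multi-scale feature learning dynamics: insights for double descent. arXiv:2112.03215.
- D. Richards, J. Mourtada and L. Rosasco (2021). Asymptotics of ridge(less) regression under general source condition. arXiv:2006.06386.
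- C. Stephenson and T. Lee (2021). When and how epochwise double descent happens. arXiv:2108.12006.
- P. Yaskov (2015). A short proof of the Marchenko-Pastur theorem. arXiv:1506.04922.

## A Further Related Work and Discussion

**On the ingredients of the proof.** Each ingredient is classical.

- The Gaussian integral for $\Delta^{-1/2}$ underlies the method of Edwards and Jones (1976). Averaging it before taking the logarithm is the annealed approximation (Livan et al., 2017, Chapter 15). Agliari et al. (2018) derive the Marchenko–Pastur law from such a partition function, assuming replica symmetry.
- Expanding an expected determinant in principal minors is standard in information theory; see Chen et al. (2013, Appendix D). The limiting log-determinant is also known there (Hachem et al., 2006). Ben Arous et al. (2021) argue in the opposite direction, from spectral laws to expected determinants.
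- Lemma B.2 is often called Griffiths' lemma. Differentiating in the penalty is a standard way to compute ridge risks (Dobriban and Wager, 2018).
- The correspondence between early stopping and ridge regression is studied by Ali et al. (2019), on whom [P] rely.

Our contribution is to pair the two moments so that they give a complete proof of the learning curves. We do not know of an earlier proof along these lines.

**On conventions.** The data term of (P3) carries a factor $1/n$ that is absent from the dynamics (P17) and from the final formulas. We follow the latter. The Gibbs measure (P20) of the ridge loss is Gaussian with mean $\bar W_t$ at every temperature. Its mean overlap with the teacher, and the mean overlap of two independent samples, are therefore exactly the $R$ and $Q$ of $\bar W_t$.

**On the index in (P14).** The linear system for $Q_1,Q_2$ in Appendix B.3 of [P] contains $R_j$ and $\sigma_\epsilon^2$, as (3) does. The printed version with $R_i$ cannot be intended. Take $\sigma_\epsilon=\lambda=0$, $\alpha>1$ and $t\to\infty$. It then gives $R_i=\pi_i$, $c_i=1+\alpha-4\pi_i$ and $\mathcal L_G=-(\pi_1-\pi_2)^2/(\alpha-1)$, which is negative for unequal blocks.

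## B Technical Proofs

### B.1 The general case (Theorem 1)

Put $H=X^TX+\lambda I$. The recursion $\hat W_{t+1}=(I-\eta H)\hat W_t+\eta X^Ty$ gives

$$\hat W_t=\eta\sum_{l<t}(I-\eta H)^lX^Ty=V\Psi V^TX^Ty.$$

Since $y=XF^{-1}W+\epsilon$, we obtain $F\hat W_t=AW+K\epsilon$ with $K=FV\Psi V^TX^T$. Averaging over $W$ and $\epsilon$ gives

$$d\,\mathbb E[R\mid Z]=\operatorname{Tr}A,\qquad d\,\mathbb E[Q\mid Z]=\operatorname{Tr}(A^TA)+\sigma_\epsilon^2\operatorname{Tr}(KK^T).$$

Finally, $\operatorname{Tr}A=\operatorname{Tr}D$ and $KK^T=BB^T$. ∎

For the statement after (1), let $T\in\{0,1,\dots\}$ satisfy $\mathbb P(T>l)=q^{l+1}$ with $q=t/(1+t)$, so that $\mathbb ET=t$. If $\eta\|H\|\le2$, then $\|I-\eta H\|\le1$, and summing a geometric series gives

$$\mathbb E_T\hat W_T=\eta\sum_{l\ge0}q^{l+1}(I-\eta H)^lX^Ty=\big(H+\tfrac1{\eta t}I\big)^{-1}X^Ty=\bar W_t.$$

### B.2 Computation of the free energy

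In B.2 and B.3 there are either one or two blocks. Their sizes satisfy $p_i/d\to\pi_i>0$, and their total size is $m\le d$. The matrix $Z\in\mathbb R^{n\times m}$ has independent $\mathcal N(0,1/d)$ entries, with $n/d\to\alpha>0$. Let $P_i$ project onto block $i$. For arbitrary $\gamma_i>0$, put

$$S=Z^TZ,\qquad\Gamma=\sum_i\gamma_iP_i,\qquad G=(S+\Gamma)^{-1},\qquad\Delta=\det(S+\Gamma).$$

With $\Phi$ as in (6), the function $s\Phi'(s)=s+\sum_i\pi_i\frac{s}{s+\gamma_i}-\alpha$ increases from $-\alpha$ to $\infty$ with derivative at least $1$. So $\Phi$ has a unique minimizer $s>0$, characterized by

$$s+\sum_i\pi_ir_i=\alpha,\qquad r_i:=\frac s{s+\gamma_i}.\tag{9}$$

By the implicit function theorem, $s$ and $f=\Phi(s)$ are smooth in $(\alpha,\pi,\gamma)$.

**Lemma B.1.** *Almost surely, $\frac1d\log\Delta\to f$.*

*Proof.* Since $f$ is continuous, we may use $\alpha=n/d$ and $\pi_i=p_i/d$ within this proof. Then, for every $x>0$,

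$$e^{d\Phi(x)}=\det(\Gamma+xI)\,e^{dx-n}\Big(\frac n{dx}\Big)^n.\tag{10}$$

*The positive moment.* Expand in principal minors:

$$\Delta=\sum_{J\subseteq\{1,\dots,m\}}\det(S_{JJ})\prod_{l\notin J}\Gamma_{ll}.$$

Let $q=|J|$. The minor vanishes if $q>n$. Otherwise, by Cauchy–Binet, it is a sum of $\binom nq$ squared $q\times q$ minors of $Z$. Each has mean $q!/d^q$, because the terms of its permutation expansion are orthogonal. Using $(ds)^{n-q}/(n-q)!\le e^{ds}$, we get

$$\mathbb E\det(S_{JJ})=\frac{n!}{(n-q)!\,d^q}\le\frac{n!\,e^{ds}}{(ds)^n}\,s^q.$$

Sum over $J$, and apply (10) and Stirling's formula:

$$\mathbb E\Delta\le\frac{n!\,e^{ds}}{(ds)^n}\det(\Gamma+sI)=\frac{n!\,e^n}{n^n}\,e^{df}\le C\sqrt d\,e^{df}.$$

*The negative moment.* For fixed $v\in\mathbb R^m$, the variable $\|Zv\|^2$ has the law of $\tau\|v\|^2$, where $\tau\sim\chi_n^2/d$. Writing the determinant as a Gaussian integral and using Tonelli's theorem twice,

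$$\mathbb E\Delta^{-1/2}=\int_{\mathbb R^m}\mathbb E\,e^{-(v^T\Gamma v+\|Zv\|^2)/2}\,\frac{\mathrm dv}{(2\pi)^{m/2}}=\mathbb E\det(\Gamma+\tau I)^{-1/2}.$$

The density of $\tau$ at $x$ is $(dx/2)^{n/2}e^{-dx/2}/\big(x\,(n/2-1)!\big)$, with the factorial defined by the gamma function. By (10),

$$\mathbb E\Delta^{-1/2}=\frac{(n/(2e))^{n/2}}{(n/2-1)!}\int_0^\infty e^{-d\Phi(x)/2}\,\frac{\mathrm dx}x.$$

The prefactor is at most $C\sqrt d$, by Stirling's formula. For $d\ge2$, the inequality $\Phi\ge f$ and the definition (6) give

$$e^{-d\Phi(x)/2}\le e^{-(d/2-1)f}e^{-\Phi(x)}\le Ce^{-df/2}x^\alpha e^{-x}.$$

The integral is therefore at most $Ce^{-df/2}$. This proves (7).

*Conclusion.* For $\delta>0$, Markov's inequality applied to $\Delta$ and to $\Delta^{-1/2}$ gives

$$\mathbb P\Big(\big|\tfrac1d\log\Delta-f\big|>\delta\Big)\le C\sqrt d\,\big(e^{-d\delta}+e^{-d\delta/2}\big).$$

The Borel–Cantelli lemma finishes the proof. ∎

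### B.3 The macroscopic variables as derivatives

**Lemma B.2.** *Let $h_d$ be random differentiable functions on an interval around $0$, all convex or all concave. Suppose that $h_d(x)\to h(x)$ almost surely for each $x$, and that $h$ is differentiable at $0$. Then $h_d'(0)\to h'(0)$ almost surely.*

*Proof.* The derivative $h_d'(0)$ lies between $(h_d(0)-h_d(-x))/x$ and $(h_d(x)-h_d(0))/x$. Let $d\to\infty$, and then let $x\to0$ along a sequence. ∎

Put $\theta_i=\pi_ir_i^2/\alpha$ and $\theta=\sum_i\theta_i$. By (9), $\theta<\sum_i\pi_ir_i/\alpha<1$.

**Proposition B.3.** *Let $u=GZ^T(ZW+\epsilon)$, where $W\sim\mathcal N(0,I_m)$, $\epsilon\sim\mathcal N(0,\nu I_n)$, and $Z,W,\epsilon$ are independent. Almost surely,*

$$\tfrac1dW^TP_iu\to\pi_ir_i,\qquad\tfrac1d\|P_i(u-W)\|^2\to E_i,$$

*where the $E_i$ are the unique solution of*

$$E_i=\pi_i(1-r_i)^2+\theta_i\Big(\nu+\sum_lE_l\Big).\tag{11}$$

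*Proof.* We first reduce to conditional means. Given $Z$, both statistics have the form $g^TNg/d$, with $g$ standard Gaussian in $\mathbb R^{m+n}$ and $N$ symmetric. Moreover $\|N\|\le C$, because $\|GZ^T\|^2=\|GSG\|\le\|G\|\le1/\min_i\gamma_i$. Diagonalizing $N$ writes $g^TNg-\operatorname{Tr}N$ as a sum of $m+n$ independent centered variables with bounded fourth moments. Each statistic thus deviates from its conditional mean with fourth moment $O(d^{-2})$. By Borel–Cantelli, the deviation tends to zero almost surely.

Since $u-W=-G\Gamma W+GZ^T\epsilon$, the two conditional means are

$$\frac{p_i}d-\frac{\gamma_i}d\operatorname{Tr}(P_iG)\qquad\text{and}\qquad\frac1d\operatorname{Tr}\big[(\Gamma^2+\nu S)\,GP_iG\big].\tag{12}$$

For $x>-\gamma_i$, write $G_x=(S+\Gamma+xP_i)^{-1}$, so that $G_x'=-G_xP_iG_x$.

*First derivative.* The function $\frac1d\log\det(S+\Gamma+xP_i)$ has derivative $\frac1d\operatorname{Tr}(P_iG_x)$, which decreases in $x$. Lemmas B.1 and B.2, together with $\Phi'(s)=0$, give

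$$\frac1d\operatorname{Tr}(P_iG)\to\frac{\partial f}{\partial\gamma_i}=\frac{\pi_i}{\gamma_i+s}.\tag{13}$$

Hence the first mean in (12) tends to $\pi_ir_i$.

*Second derivative.* The second mean in (12) is $-h_d'(0)$, where

$$h_d(x)=\tfrac1d\operatorname{Tr}\big[(\Gamma^2+\nu S)G_x\big].$$

This function is convex, because $G_x''=2G_xP_iG_xP_iG_x$ is positive semidefinite. Let $s_x$ solve (9) with $\gamma_i$ replaced by $\gamma_i+x$. Apply (13) at these penalties and use $SG_x=I-(\Gamma+xP_i)G_x$. This gives, almost surely,

$$h_d(x)\to h(x)=\sum_l\frac{\pi_l\gamma_l^2}{\gamma_l+x\delta_{il}+s_x}+\nu(\alpha-s_x).$$

Equation (9) reads $\alpha/s_x=1+\sum_l\pi_l/(\gamma_l+x\delta_{il}+s_x)$. Differentiating at $x=0$ gives $s'=\theta_i+\theta s'$, so $s'=\theta_i/(1-\theta)$. By Lemma B.2, the second mean tends to

$$E_i=-h'(0)=\pi_i(1-r_i)^2+\frac{\theta_i}{1-\theta}\Big(\nu+\sum_l\pi_l(1-r_l)^2\Big).$$

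Summing (11) over $i$ shows that this is exactly its unique solution. ∎

### B.4 The bipartite case (Theorem 2)

**A common linear system.** For the coupled model, apply Proposition B.3 with two blocks and $\nu=\sigma_\epsilon^2$. For the decoupled model, apply it to each block alone, which gives

$$E_i=\pi_i(1-r_i)^2+\theta_i(\nu_i+E_i),\qquad\theta_i<1.$$

Here self-consistency means $\nu_i=\sigma_\epsilon^2+E_j$. In both models, therefore, the limits satisfy

$$R_i=\pi_ir_i,\qquad E_i=\pi_i(1-r_i)^2+\theta_iM,\qquad M:=\sigma_\epsilon^2+E_1+E_2.\tag{14}$$

Summing over $i$ gives

$$(1-\theta_1-\theta_2)M=\sigma_\epsilon^2+\sum_i\pi_i(1-r_i)^2>0,$$

which is (8). Thus (14) has a nonnegative solution exactly when $\theta_1+\theta_2<1$, and the solution is then unique. Given this solution, the variances $\nu_i=\sigma_\epsilon^2+E_j$ are self-consistent, by uniqueness in the one-block equation.

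The condition $\theta_1+\theta_2<1$ always holds in the coupled model. In the decoupled model it holds whenever $\alpha\ge1$, since $\theta_1+\theta_2<1/\alpha$.

**The formulas for $R_i$ and $Q_i$.** Define $a_i=\alpha/R_i=\alpha_i/r_i$. Then $\theta_i=\alpha_i/a_i^2$, and (3) becomes

$$b_i=\frac{\theta_i}{1-\theta_i},\qquad c_1=c_2=1+\sigma_\epsilon^2+\alpha-2R.$$

In particular, $b_1b_2<1$ is equivalent to $\theta_1+\theta_2<1$.

Expanding the square gives $E_i=\pi_i+Q_i-2R_i$, so $M=1+\sigma_\epsilon^2+Q-2R$. Now (14) yields

$$Q_i=\pi_ir_i^2+\theta_iM=\theta_i(\alpha+M)=\theta_i(c_i+Q_i+Q_j).$$

Hence $Q_i=b_i(c_i+Q_j)$. Solving these two equations gives (2).

**The equation for $a_i$.** The relation $r_i=s/(s+\gamma_i)$ is equivalent to

$$\frac s\alpha\,(a_i-\alpha_i)=\tilde\lambda_i.$$

In the decoupled model each block has its own $s$, and (9) gives $s/\alpha=1-1/a_i$. So $w=a_i-1$ is the positive root of $w^2+(1-\alpha_i-\tilde\lambda_i)w-\tilde\lambda_i=0$. This is (4).

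In the coupled model, (9) gives $s/\alpha=1-1/a_1-1/a_2$, which is (5). Conversely, any solution of (5) with $a_i>\alpha_i$ defines in this way a positive solution $s$ of (9). Uniqueness of $s$ gives uniqueness of $(a_1,a_2)$. ∎

### B.5 The two consequences (Corollaries 3 and 4)

Both proofs use the derivative of (8), in which $\theta=(\pi_1r_1^2+\pi_2r_2^2)/\alpha$:

$$\frac{\partial M}{\partial r_i}=\frac{2\pi_i}{1-\theta}\Big(\frac{r_iM}\alpha-(1-r_i)\Big).\tag{15}$$

*Proof of Corollary 3.* Put $\rho_i(x)=\pi_ix/(x+\gamma_i)$. Let $s$ and $s_i$ be the coupled and decoupled solutions of (9), so that

$$s+\rho_i(s)=\alpha-\rho_j(s),\qquad s_i+\rho_i(s_i)=\alpha.$$

Since $\rho_i$ is increasing, $0<s_i-s<\pi_j$. Also $\rho_i'(x)\le\pi_i/(4x)$. Therefore

$$0<\rho_i(s_i)-\rho_i(s)\le\frac{\pi_1\pi_2}{4s}\le\frac1{16s}.$$

Now let $\alpha\ge2$. On $[0,1]^2$ we have $\theta\le\frac12$ and $M/\alpha\le1+\sigma_\epsilon^2$. By (15), $|\partial M/\partial r_i|\le4\pi_i(1+\sigma_\epsilon^2)$. The two values of $M$ thus differ by at most $(1+\sigma_\epsilon^2)/(2s)$. The claim follows from (8) and $s>\alpha-1$. ∎

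*Proof of Corollary 4.* Put $x=s/\gamma_1$. Since $\gamma_2=\kappa^2\gamma_1$,

$$r_1=\frac x{1+x},\qquad r_2=\frac x{\kappa^2+x}.$$

By (9), every $x>0$ with $\pi_1r_1+\pi_2r_2<\alpha$ is attained at the time

$$t=\frac{x}{\eta\sigma_1^2(\alpha-\pi_1r_1-\pi_2r_2)},$$

and this time increases with $x$.

As $\alpha>\pi_1$, the function $M$ is smooth and positive near $[0,1]\times\{0\}$. By (15), $M(\cdot,0)$ has negative slope at $0$ and positive slope at $1$. So there are $0<v_0<v_1<1$ with

$$M(v_1,0)<\min\{M(v_0,0),M(1,0)\}.$$

Again by (15), there is a small $w\in(0,1)$ with $M(1,w)<M(1,0)$ and $\pi_1+\pi_2w<\alpha$. Choose

$$x_0=\frac{v_0}{1-v_0},\qquad x_1=\frac{v_1}{1-v_1},\qquad x_2=\kappa,\qquad x_3=\frac{\kappa^2w}{1-w}.$$

As $\kappa\to\infty$, the corresponding pairs $(r_1,r_2)$ tend to $(v_0,0)$, $(v_1,0)$, $(1,0)$ and $(1,w)$. For large $\kappa$ they are therefore attained at increasing times, and the three strict inequalities follow from the continuity of $M$. ∎
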